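# Sharp stability bounds for physics informed neural networks approximating the correlated Black–Scholes equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error analysis of physics informed neural networks (PINNs) needs a bound on the $L^2$-error in terms of the loss. We determine how good such a bound can be for the Black–Scholes equation on $(0,1)^d$, with Dirichlet data and with volatilities and drifts in fixed ranges. The best constant in a linear bound is found up to polynomial factors. It grows like $e^{\Theta(d^2)}$ if all correlations are at least some $\rho>0$. For errors bounded by one, the loss controls the error uniformly in $d$ if the correlations stay away from $1$, but this control can be extremely weak. If all correlations equal $\rho\in(0,1)$ and $6\log(1/\delta)\le d\le1/\delta$, the largest error compatible with a loss $\delta\to0$ is
$$\exp\Big(-\Big(\frac{1-\rho}{4\rho}+o(1)\Big)\Big(\log\log\frac1\delta\Big)^2\Big).$$
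For independent assets it is at most a fixed power of $\delta$. For correlations at least $\rho$, we also construct smooth barrier payoffs for which every method that sees the data only at uniformly drawn points needs superpolynomially many points.

## 1. Introduction

**Background and context.** A PINN approximates the solution of a PDE by minimizing the residuals of the equation and of its initial and boundary conditions at collocation points. In high dimension, these points are often drawn uniformly at random. Since the solution is unknown, any guarantee has to pass from the residuals to the error through a stability estimate.

**Theory for PINNs.** De Ryck and Mishra [3] analysed PINNs for linear Kolmogorov equations on the unit cube, with the heat and Black–Scholes equations as the main examples. They construct networks with small residuals, bound the total error by the residuals, and bound the residuals by the training error. Under suitable assumptions, the network size in the first step and the sample size in the third are polynomial in $d$. The approximation theory was extended in [4]; see also the survey [5].

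We are concerned with the second step, [3, Theorem 3.7]. Its leading constant depends only on the coefficients and is treated in [3] as being of order one. For the Black–Scholes equation with positive correlations, however, that constant is $e^{\Theta(d^2)}$. Three questions follow.

- **A.** Is this growth an artefact of the energy method used in the proof?
- **B.** A tanh network of polynomial width with polynomially bounded weights has polynomially bounded output. Does such an a priori bound restore polynomial stability?
- **C.** Can some other method achieve polynomial sample complexity with the same uniformly drawn points?

**Aims and scope of this paper.** We answer all three questions in the negative and find the sharp rates. Volatilities and drifts lie in fixed ranges, and for $\rho\in(0,1)$ we put
$$\gamma=\frac{1-\rho}{4\rho}.$$

- Theorem 3.2 gives the optimal linear stability constant up to a polynomial factor, for every nonsingular correlation matrix.
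- Theorem 3.3 shows that, if all correlations are at most $\rho$, an error bounded by one and with loss $\delta$ has norm at most $\exp(-(\gamma-o(1))(\log\log1/\delta)^2)$, uniformly in $d$. For nonpositive correlations the bound is a power of $\delta$.
- Theorem 4.2 gives the matching lower bound if all correlations are at least $\rho$ and $6\log(1/\delta)\le d\le1/\delta$. The leading constant thus depends only on the correlation.
- Theorem 4.1 gives, for correlations at least $\rho$, explicit smooth payoffs for which the zero network has loss at most $e^{-d/2}$ and error at least $d^{-(\gamma+o(1))\log d}$. Theorem 5.1 deduces that accuracy $\varepsilon$ requires, in a suitable dimension $d=\varepsilon^{-o(1)}$, at least $\exp\exp\big((1-o(1))\sqrt{\log(1/\varepsilon)/\gamma}\big)$ uniform points.

The mechanism is as follows. A typical point of the cube lies at distance about $1/d$ from the boundary, so the diffusion started there is usually absorbed almost at once. Correlated assets, however, can fall together. With probability about $\exp(-\gamma\log^2k)$, they survive and reach a corner of volume $e^{-k}$. The solution weights this corner by its probability, whereas the loss weights it by its volume. The survival estimate is a version of the "lamb and lions" pursuit problem [7, 8, 9, 12], which we discuss in Section 6.

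Section 2 fixes the setting. Sections 3 and 4 contain the upper and lower bounds, and Section 5 treats the training set. The survival estimates are proved in Appendix A.

## 2. PINNs for the Black–Scholes equation

### 2.1. The equation

Fix $T>0$ and $K\ge1$. Let $D=(0,1)^d$ and $Q=D\times(0,T)$. We consider
$$\partial_tu=\mathcal Lu\ \text{ in }Q,\qquad u(\cdot,0)=\varphi,\qquad u=\psi\ \text{ on }\partial D\times(0,T),\tag{2.1}$$
where
$$\mathcal Lv=\frac12\sum_{i,j=1}^d\beta_i\beta_j\rho_{ij}x_ix_j\partial_{ij}v+\sum_{i=1}^d\mu_ix_i\partial_iv.$$
We always assume that $K^{-1}\le\beta_i\le K$, that $|\mu_i|\le K$, and that $(\rho_{ij})$ is a positive definite correlation matrix. Conditions such as $\rho_{ij}\le\rho$ refer to all $i\ne j$. We write $\Sigma=\sum_{i,j}\beta_i\beta_j\rho_{ij}$, so that $0<\Sigma\le K^2d^2$.

Positive constants $c,C$ depend only on $K$, $T$ and, where they occur, $\rho$ and an auxiliary parameter $\eta$. Every $o(1)$ is uniform over the dimensions and operators allowed in the statement.

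### 2.2. Loss and modulus of stability

For $v\in\mathcal V=C(\overline Q)\cap C^{2,1}(Q)$, put $\mathcal Rv=\partial_tv-\mathcal Lv$ and
$$\mathcal E(v)^2=\|\mathcal Rv\|_{L^2(Q)}^2+\|v\|_{L^2(\partial D\times(0,T))}^2+\|v(\cdot,0)\|_{L^2(D)}^2.$$
If $u\in\mathcal V$ solves (2.1) and $u_\theta$ is a tanh network, then $\mathcal E_G(\theta)=\mathcal E(u_\theta-u)$ is the *loss*, called the generalization error in [3]. The *training error* replaces each integral by an average over independent uniform points.

**Definition 2.1.** The modulus of stability of $\mathcal L$ is
$$\omega(\delta)=\sup\{\|v\|_{L^2(Q)}:\ v\in\mathcal V,\ \|v\|_\infty\le1,\ \mathcal E(v)\le\delta\}.$$

By linearity, $\|u_\theta-u\|_\infty\le A$ implies $\|u_\theta-u\|_{L^2(Q)}\le A\,\omega(\mathcal E_G(\theta)/A)$.

### 2.3. The diffusion

Let $B^1,\dots,B^d$ be standard Brownian motions with correlations $\rho_{ij}$, and put
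$$G^i_s=e^{\beta_iB^i_s+(\mu_i-\beta_i^2/2)s},\qquad X^x_s=(x_iG^i_s)_{i\le d},\qquad J_s=\prod_iG^i_s.$$
The process $X^x$ has generator $\mathcal L$, and $J_s$ is the Jacobian of $x\mapsto X^x_s$. The exit time $\tau^x$ from $D$ is the minimum of the times $\tau_i(x_i)=\inf\{s:x_iG^i_s=1\}$. Exit takes place through one of the faces $\Gamma_i=\{y\in\overline D:y_i=1\}$.

We also write $(X^x_s)_i=e^{-\beta_iZ^i_s}$, where
$$Z^i_s=z_i-B^i_s-b_is,\qquad z_i=\frac{\log(1/x_i)}{\beta_i},\qquad b_i=\frac{\mu_i}{\beta_i}-\frac{\beta_i}2.\tag{2.2}$$
Here $|b_i|\le2K^2$. If $x$ is uniform in $D$, the $z_i$ are independent and exponentially distributed with rates $\beta_i$.

## 3. Upper bounds on the total error

All upper bounds come from one estimate, obtained by changing variables along each Brownian path. Let $H_i=\max_{s\le T}\log G^i_s\ge0$. By (A.1), these variables have uniformly sub-Gaussian tails.

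**Lemma 3.1.** Let $S\le\infty$ be a stopping time that does not depend on $x$, and put $m=\sup_{s\le S\wedge T}J_s^{-1/2}$. Let $v\in\mathcal V$ satisfy $\mathcal E(v)<\infty$, and put $g_i=\|v\|^2_{L^2(\Gamma_i\times(0,T))}$. Then
$$\begin{aligned}\|v\|_{L^2(Q)}\le{}&\mathbb E\Big[m\Big(T\|\mathcal Rv\|_{L^2(Q)}+\sqrt T\|v(\cdot,0)\|_{L^2(D)}+\Big(\sum_iH_ig_i\Big)^{1/2}\Big)\Big]\\&+\sqrt T\,\|v\|_\infty\,\|\mathbb P(S<\tau^x\wedge T)\|_{L^2(D)}.\end{aligned}$$

*Proof.* Apply Itô's formula to $v(X^x_s,t-s)$ up to the time $\tau^x\wedge t\wedge S$. After localizing inside $Q$ and passing to the limit, we obtain
$$|v(x,t)|\le\mathbb E[F_1+F_2+F_3]+\|v\|_\infty\mathbb P(S<\tau^x\wedge T),$$
where
$$F_1=\int_0^{\tau^x\wedge t\wedge S}|\mathcal Rv|(X^x_s,t-s)\,ds,\qquad F_2=\mathbf 1_{\{t<\tau^x,\ t\le S\}}|v(X^x_t,0)|,$$
$$F_3=\mathbf 1_{\{\tau^x\le t\wedge S\}}|v(X^x_{\tau^x},t-\tau^x)|.$$
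By Minkowski's inequality, it suffices to bound the $L^2(Q)$-norms of $F_1,F_2,F_3$ for a fixed path.

For $s\le S\wedge T$, the linear map $x\mapsto X^x_s$ has Jacobian at least $m^{-2}$. Hence $\|F_1\|\le Tm\|\mathcal Rv\|_{L^2(Q)}$ and $\|F_2\|\le\sqrt T\,m\|v(\cdot,0)\|_{L^2(D)}$.

For $F_3$, consider exit through $\Gamma_i$. Fix $x_i$ with $\tau_i=\tau_i(x_i)\le S\wedge T$, which forces $x_i\ge e^{-H_i}$. The map
$$((x_j)_{j\ne i},t)\mapsto((x_jG^j_{\tau_i})_{j\ne i},t-\tau_i)$$
is affine, with Jacobian $J_{\tau_i}/G^i_{\tau_i}=x_iJ_{\tau_i}\ge x_im^{-2}$. Therefore
$$\|F_3\|^2\le m^2\sum_ig_i\int_{e^{-H_i}}^1\frac{dx_i}{x_i}=m^2\sum_iH_ig_i.\qquad\square$$

We first answer question A.

**Theorem 3.2.** Let $C_{\mathcal L}$ be the smallest constant such that $\|v\|_{L^2(Q)}\le C_{\mathcal L}\,\mathcal E(v)$ for all $v\in\mathcal V$. Put
$$\lambda=\frac\Sigma8+\frac14\sum_i\beta_i^2-\frac12\sum_i\mu_i,\qquad\lambda_+=\max\{\lambda,0\}.$$
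Then
$$c\,d^{-1}e^{\lambda_+T}\le C_{\mathcal L}\le C\,d^3e^{\lambda_+T}.$$
In particular, $\log C_{\mathcal L}=\Theta(d^2)$ as $d\to\infty$ if $\rho_{ij}\ge\rho>0$.

*Proof.* Take $S=\infty$ in Lemma 3.1. We have $J_s^{-1/2}=e^{\lambda s}M_s$, where $M_s=\exp(-\frac12\sum_i\beta_iB^i_s-\Sigma s/8)$ is a martingale. Let $p=1+d^{-2}$, with conjugate exponent $q=d^2+1$. Doob's inequality gives
$$\|m\|_{L^p(\mathbb P)}\le q\,e^{\lambda_+T}e^{(p-1)\Sigma T/8}\le Cd^2e^{\lambda_+T}.$$
Also $\|\max_iH_i\|_{L^q(\mathbb P)}\le Cd^{1/q}\sqrt q\le Cd$. Hölder's inequality now gives the upper bound.

For the lower bound, note that $e^{\lambda t}\prod_ix_i^{-1/2}$ solves the PDE. Take $f\in C_c^\infty(1,2)$ with $\int f^2=1$, and put
$$v_n(x,t)=e^{\lambda t}\prod_i(nx_i)^{-1/2}f\big(n^{-1}\log(1/x_i)\big).$$
Then $v_n$ vanishes on $\partial D$ and $\|v_n(\cdot,t)\|_{L^2(D)}=e^{\lambda t}$. Every term of $\mathcal Rv_n$ contains a derivative of $f$, and with it a factor $1/n$. So $\mathcal E(v_n)\to1$ as $n\to\infty$. Since $|\lambda|\le Cd^2$,
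$$C_{\mathcal L}^2\ge\int_0^Te^{2\lambda t}dt\ge cd^{-2}e^{2\lambda_+T}.\qquad\square$$

For nonnegative correlations, the constant for the squared error in [3, Theorem 3.7] is $e^{\Sigma T+O(d)}$. Theorem 3.2 shows that the exponent can be divided by four, and no further. It also removes the term in that theorem which involves the gradient of the error and the square root of the boundary loss.

The functions $v_n$ are not uniformly bounded, so they say nothing about question B. For bounded errors the dimension can be eliminated altogether.

**Theorem 3.3.**

1. If $\rho_{ij}\le\rho$ for some $\rho\in(0,1)$, then, uniformly in $d$ as $\delta\to0$,
$$\omega(\delta)\le\exp\big(-(\gamma-o(1))(\log\log1/\delta)^2\big).$$
2. If $\rho_{ij}\le0$, then $\omega(\delta)\le C\delta^c$ for all $d$ and all $\delta\in(0,1)$.

*Proof.* **Step 1: stopping the Jacobian.** Put $\Lambda=\log(1/\delta)$ and $S=\inf\{s:\log J_s\le-\Lambda\}$, so that $m\le\delta^{-1/2}$. As $\mathbb EH_i\le C$, Jensen's inequality bounds the first term in Lemma 3.1 by $C\sqrt\delta$.

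Let $t_0\in(0,T]$ satisfy $4K^2dt_0\le\Lambda$. The process $\log J$ is a Brownian motion with variance rate $\Sigma$ and drift at most $2K^2d$ in absolute value. Hence $\mathbb P(S\le t_0)\le\exp(-\Lambda^2/(8\Sigma t_0))$ by (A.1). If $S<\tau^x\wedge T$, then either $S\le t_0$, or $t_0<T$ and $\tau^x>t_0$. Thus
$$\omega(\delta)\le C\Big(\sqrt\delta+e^{-\Lambda^2/(8\Sigma t_0)}+\mathbf 1_{\{t_0<T\}}\|\mathbb P(\tau^x>t_0)\|_{L^2(D)}\Big).\tag{3.1}$$

**Step 2: proof of (1).** Put $k=\Lambda/\log^2\Lambda$ and $t_0=\min\{T,k^2/d^2\}$. Then $dt_0\le\sqrt T\,k=o(\Lambda)$, so (3.1) applies for small $\delta$. Since $\Sigma t_0\le K^2k^2$, the second term is at most $\exp(-c\log^4\Lambda)$. If $t_0<T$, then $d\sqrt{t_0}=k$, and Lemma A.1 bounds the third term by $\exp(-(\gamma-o(1))\log^2k)$. Finally, $\log k\sim\log\Lambda$.

**Step 3: proof of (2).** Now $\Sigma\le K^2d$. With $t_0=\min\{T,\Lambda/(4K^2d)\}$, the second term is at most $e^{-\Lambda/2}$. If $t_0<T$, then $d\ge c\Lambda$, and so $d\sqrt{t_0}\ge c\Lambda$. Lemma A.1 bounds the third term by $e^{-c\Lambda}$. $\square$

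## 4. Lower bounds on the total error

Let $2\le k\le d$ and put $r=k/d$. Choose a smooth function $\chi:\mathbb R\to[0,1]$ that is supported in $[d^{-3}/2,e^{-r}]$, equals one on $[d^{-3},e^{-2r}]$, and satisfies $|\chi^{(n)}|\le C_nd^{3n}$ for all $n$. Define
$$\varphi_{k,d}(x)=\prod_{i=1}^d\chi(x_i).$$
With $\psi=0$, this describes a smoothed up-and-out digital option, which pays if all assets finish in a given range below the barrier. The support of $\varphi_{k,d}$ has volume at most $e^{-k}$.

Put $t_0=Tr^2/4$, and consider the event
$$\mathcal G^x=\big\{\tau^x>2t_0,\ \text{ and }\ X^x_s\in[d^{-3},e^{-2r}]^d\text{ for all }s\in[t_0,2t_0]\big\}.\tag{4.1}$$

**Theorem 4.1.** Assume $\rho_{ij}\ge\rho$ for some $\rho\in(0,1)$. Problem (2.1) with $\varphi=\varphi_{k,d}$ and $\psi=0$ has a solution $u\in\mathcal V$ with $0\le u\le1$. For this problem the zero network has loss at most $e^{-k/2}$, while its error satisfies
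$$\|u\|_{L^2(Q)}\ge\frac kd\exp\big(-(\gamma+o(1))\log^2k\big)$$
as $k\to\infty$, uniformly in $d\ge k$.

*Proof.* Let $u(x,t)=\mathbb E[\varphi_{k,d}(X^x_t);\tau^x>t]$. By the Feynman–Kac formula (Section A.1), $u$ is smooth in $Q$ and solves the PDE. It attains the initial data continuously.

Moreover, $u(x,t)$ is at most the probability that $X^x$ reaches the support of $\varphi_{k,d}$ before the time $\tau^x\wedge(T+1)$. By looking at a single coordinate, one sees that this probability tends to zero uniformly as some $x_i$ tends to $0$ or to $1$. So $u\in\mathcal V$, with zero boundary values.

The loss of the zero network is $\|\varphi_{k,d}\|_{L^2(D)}\le e^{-k/2}$. For $t\in[t_0,2t_0]$ we have $u(x,t)\ge\mathbb P(\mathcal G^x)$. Hence
$$\|u\|_{L^2(Q)}\ge\sqrt{t_0}\int_D\mathbb P(\mathcal G^x)\,dx,$$
and Lemma A.2 completes the proof. $\square$

This answers question B. Take $k=e^{\sqrt{\log d}}$ and multiply the payoff by $d^{2+\gamma}$. The solution, the payoff, and the payoff's derivatives of any fixed order are then polynomially bounded. For large $d$, the zero network has error at least $1$ and loss at most $\exp(-\frac13e^{\sqrt{\log d}})$.

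The next theorem removes the factor $k/d$. It also shows that inaccurate networks with small loss exist near every smooth solution.

**Theorem 4.2.** Assume $\rho_{ij}\ge\rho$ for some $\rho\in(0,1)$. As $\delta\to0$, uniformly over $6\log(1/\delta)\le d\le1/\delta$,
$$\omega(\delta)\ge\exp\big(-(\gamma+o(1))(\log\log1/\delta)^2\big).\tag{4.2}$$
Moreover, let $u$ be any solution of (2.1) that extends to a $C^2$ function on $\mathbb R^{d+1}$. Then there is a tanh network $u_\theta$ with $\|u_\theta-u\|_\infty\le1$ and $\mathcal E_G(\theta)\le\delta$ whose $L^2(Q)$-error is at least the right-hand side of (4.2).

*Proof.* **Step 1: an error with small residual.** Let $k=6\log(1/\delta)\le d$. For $t\le T+1$, put
$$v(x,t)=1-\mathbb E\exp\Big(-\frac1{t_0}\int_0^{t\wedge\tau^x}\varphi_{k,d}(X^x_s)\,ds\Big).$$
Then $0\le v\le1$, and the Feynman–Kac formula gives $\mathcal Rv=t_0^{-1}\varphi_{k,d}(1-v)$. As in the previous proof, $v$ is continuous up to the boundary. It vanishes on $\partial D$ and at $t=0$. Since $d\le1/\delta$, for small $\delta$ we have
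$$\mathcal E(v)\le\sqrt T\,t_0^{-1}e^{-k/2}=4T^{-1/2}(d/k)^2\delta^3\le\delta/2.$$
For $t\ge T/2$ we have $t\ge2t_0$, and hence $v(x,t)\ge(1-e^{-1})\mathbb P(\mathcal G^x)$. Lemma A.2 gives (4.2).

**Step 2: smoothing up to the boundary.** Put $v_\epsilon(x,t)=v((1-\epsilon)x,t+\epsilon)$. The operator $\mathcal L$ commutes with dilations, and both $v$ and $\mathcal Rv$ are uniformly continuous. Hence $v_\epsilon\to v$ uniformly and $\mathcal E(v_\epsilon)\to\mathcal E(v)$ as $\epsilon\to0$.

For fixed $\epsilon$, the function $v_\epsilon$ is smooth near $(0,1]^d\times[0,T]$. Interior estimates in the variables $\log x_i$ show that each $x_i\partial_iv_\epsilon$ is bounded there.

Now multiply $v_\epsilon$ by $\prod_i\zeta(x_i/\epsilon')$, where $\zeta:\mathbb R\to[0,1]$ is smooth, vanishes on $(-\infty,\frac12]$ and equals one on $[1,\infty)$. This does not increase the initial and boundary terms. It changes the interior residual only on a set of measure at most $dT\epsilon'$, by an amount bounded independently of $\epsilon'$.

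Choosing first $\epsilon$ and then $\epsilon'$ small, we obtain a function $\tilde v$, smooth near $\overline Q$, with $0\le\tilde v\le1$, $\mathcal E(\tilde v)\le\delta$ and $\|\tilde v\|_{L^2(Q)}\ge\frac12\|v\|_{L^2(Q)}$.

**Step 3: the network.** By the density theorem recalled in Section A.1, $u+\tilde v/2$ is a limit of tanh networks in $C^2(\overline Q)$. Any sufficiently close network has the required properties. $\square$

Theorems 3.3 and 4.2 combine to give the main result.

**Corollary 4.3.** If $\rho_{ij}=\rho\in(0,1)$ for all $i\ne j$, then, uniformly over $6\log(1/\delta)\le d\le1/\delta$,
$$\lim_{\delta\to0}\frac{\log(1/\omega(\delta))}{(\log\log1/\delta)^2}=\frac{1-\rho}{4\rho}.$$

**Remark 4.4.** Stronger residual norms of fixed order do not restore polynomial stability. In Theorem 4.1, the interior and boundary residuals of the zero network vanish identically. For fixed $n$ and $p<\infty$, its initial residual has $W^{n,p}(D)$-norm at most $C_nd^{4n}e^{-k/p}$.

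## 5. Size of the training set

We turn to question C. A *sampling method* knows $\mathcal L$ and a family $\mathcal U\subset\mathcal V$ of solutions, one of which is the target. It receives $N$ independent uniform points in each of $Q$, $\partial D\times(0,T)$ and $D$. It is also given the values of $\psi$ and $\varphi$ at the respective points, along with any derivatives that exist. It may be randomized and may use unlimited computation.

We say that the method has *accuracy* $\varepsilon$ if, for every target in $\mathcal U$, its $L^2(Q)$-error is at most $\varepsilon$ with probability at least $3/4$. Training a PINN on uniform points is a sampling method, for any architecture, regularization and optimizer that use the data only through these samples.

**Theorem 5.1.** Let $\rho\in(0,1)$.

1. Assume $\rho_{ij}\ge\rho$, and let $u$ be the solution from Theorem 4.1. With probability at least $1-Ne^{-k}$, the zero network has training error zero. Every sampling method with accuracy $\varepsilon<\|u\|_{L^2(Q)}$ on $\{u,-u\}$ has $N\ge e^k/2$. In particular, as $\varepsilon\to0$ there are dimensions $d=k=\varepsilon^{-o(1)}$ in which accuracy $\varepsilon$ requires
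$$N\ge\exp\exp\Big((1-o(1))\sqrt{\log(1/\varepsilon)/\gamma}\Big).$$
2. Assume $\rho_{ij}\le\rho$, and let $\mathcal U$ be a finite family of solutions bounded by one. In every dimension, some sampling method has accuracy $\varepsilon$ with
$$N\le d\,\log(4|\mathcal U|)\,\exp\exp\Big((1+o(1))\sqrt{\log(1/\varepsilon)/\gamma}\Big).$$

*Proof.* (1) With probability at least $1-Ne^{-k}$, no initial point lies in the support of $\varphi_{k,d}$. On this event all observations vanish, both for $u$ and for $-u$. No output is within $\varepsilon$ of both targets, so the two failure probabilities add up to at least $1-Ne^{-k}$. This forces $N\ge e^k/2$.

For fixed $\eta>0$, take $d=k=\lfloor\exp\sqrt{\log(1/\varepsilon)/(\gamma+\eta)}\rfloor$. Theorem 4.1 gives $\|u\|_{L^2(Q)}>\varepsilon$ for small $\varepsilon$. Now let $\eta\to0$ slowly.

(2) Output any member of $\mathcal U$ that agrees with the sampled values. Let $u$ be the target, and suppose that $u'\in\mathcal U$ has $\mathcal E(u'-u)>\delta$. Since $|u'-u|\le2$, their initial data or their boundary data differ at a uniform point with probability at least $\delta^2/(4+8dT)$. By a union bound, $N\ge(4+8dT)\delta^{-2}\log(4|\mathcal U|)$ points exclude all such $u'$ with probability at least $3/4$.

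The error is then at most $2\omega(\delta/2)$. By Theorem 3.3, this is at most $\varepsilon$ for some $\delta$ with $\log\log(1/\delta)=(1+o(1))\sqrt{\log(1/\varepsilon)/\gamma}$. $\square$

Thus no bound on $N$ that is polynomial in $d$ and $1/\varepsilon$ can hold. For equal correlations, the constant in the inner exponent is optimal.

## 6. Discussion

For the Black–Scholes equation on the cube, bounded errors are controlled by a dimension-free power of the loss when the assets are independent. Any fixed positive common correlation replaces this power by the modulus of Corollary 4.3. None of this contradicts the inequalities proved in [3]. It shows that they cannot be improved to a guarantee of polynomial complexity for correlated assets with general Dirichlet data.

The closest negative result for PINNs that we know of is due to Wang, Li, He and Wang [13]. They show that the $L^p$ loss is unstable for certain Hamilton–Jacobi–Bellman equations when $p$ is small compared with the dimension. Their obstruction is nonlinear. Here the equation is linear and is stable in each dimension, and the obstruction is the loss of uniformity in $d$. The overfitting examples of Doumèche, Biau and Boyer [6] have small empirical risk and large population risk, whereas our examples have small population risk. For Feynman–Kac regression on simulated paths, polynomial sample bounds are known [1]. Losses evaluated along the diffusion, as in [10], are not covered by our lower bounds.

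The survival estimates owe their ideas to the pursuit problem of Bramson and Griffeath [2]. The common factor plays the lamb, and the individual assets play the lions. For $n$ lions, the survival exponent is asymptotic to $\frac14\log n$. This goes back to Kesten [7] and Li and Shao [9], whose work also uses Gaussian comparison and the Ornstein–Uhlenbeck time change.

For a half-line filled with lions, Krapivsky and Redner [8, 12] predicted a log-normal decay by a heuristic argument. With diffusivity ratio $\kappa=(1-\rho)/\rho$, formula (23) of [12] reads $\exp(-\frac\kappa8\log^2t)$. In our setting $t$ corresponds to $k^2$, and Lemmas A.1 and A.2 confirm this form with the coefficient $\kappa/16$. That coefficient is what one obtains by integrating their time-dependent exponent with respect to $\log t$.

The results have limitations. They are asymptotic worst-case statements for the cube and the uniform measure. The explicit example of Theorem 4.1 has barrier data. Such data are covered by the stability and generalization results of [3], while its dimension-robust approximation theorems use traces of whole-space solutions. Theorem 4.2 covers every smooth solution, but gives no bound on the size of the inaccurate network. Finally, Theorem 5.1(2) concerns information only and does not provide an efficient algorithm.

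## Appendix A. Additional material for Sections 3 and 4

### A.1. Auxiliary results

We use the following standard facts, in which $W$ is a standard Brownian motion.

*Maximal inequality.* For $y,t>0$,
$$\mathbb P\Big(\sup_{s\le t}W_s\ge y\Big)\le e^{-y^2/(2t)}.\tag{A.1}$$

*Slepian's inequality.* Let $Y,Y'$ be centred Gaussian vectors with the same variances and with $\mathbb EY_iY_j\le\mathbb EY'_iY'_j$ for all $i,j$. Then $\mathbb P(Y_i<y_i\ \forall i)\le\mathbb P(Y'_i<y_i\ \forall i)$ for all levels $y_i$.

*Shift inequality.* Let $A=-A$ be a Borel subset of $C[0,t]$, and let $f\in H^1(0,t)$ with $f(0)=0$. The Cameron–Martin formula and $\cosh\ge1$ give
$$\mathbb P(W+f\in A)\ge e^{-\frac12\int_0^t(f')^2}\,\mathbb P(W\in A).\tag{A.2}$$

*Feynman–Kac formula.* In the variables $\log x_i$, the operator $\mathcal L$ is elliptic with constant coefficients. For $0\le f\in C_c^\infty(D)$, the functions $\mathbb E[f(X^x_t);\tau^x>t]$ and $\mathbb E\exp(-\int_0^{t\wedge\tau^x}f(X^x_s)ds)$ are smooth in $D\times(0,\infty)$. They solve $\mathcal Rw=0$ and $\mathcal Rw=-fw$, respectively.

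*Density.* Tanh networks with one hidden layer approximate every $C^2$ function on $\mathbb R^{d+1}$ in the $C^2$-norm on compact sets [11, Theorem 4.1].

### A.2. Survival estimates

In this section $\kappa=(1-\rho)/\rho=4\gamma$ and $\ell=\log k$. When $x$ is treated as random, it is uniform in $D$ and independent of the Brownian motions.

**Lemma A.1.** Let $t\in(0,T]$ and $k=d\sqrt t$.

1. If $\rho_{ij}\le\rho\in(0,1)$, then $\|\mathbb P(\tau^x>t)\|_{L^2(D)}\le\exp(-(\gamma-o(1))\log^2k)$ as $k\to\infty$.
2. If $\rho_{ij}\le0$, then $\|\mathbb P(\tau^x>t)\|_{L^2(D)}\le e^{-ck}$.

*Proof.* We will use that $\mathbb P(z_i\le\sqrt s)\ge c\sqrt s$ for $s\le T$.

For (2), Slepian's inequality gives $\mathbb P(\tau^x>t)\le\prod_i\mathbb P(B^i_t+b_it<z_i)$. The event $B^i_t\ge(1+2K^2\sqrt T)\sqrt t$ has probability at least $c$. So the $i$-th factor has integral at most $1-c\sqrt t$ over $x_i$. Since a probability dominates its square, (2) follows.

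We prove (1) in three steps.

**Step 1: comparison.** Fix $\eta\in(0,1/4)$. For $0\le j\le n=\lfloor2(1-\eta)\ell/\eta\rfloor$, put
$$s_j=te^{-j\eta},\qquad\ell_j=\log(d\sqrt{s_j})=\ell-j\eta/2.$$
Then $\eta\ell\le\ell_j\le\ell$ and $\sum_j\ell_j=(1-\eta^2+o(1))\ell^2/\eta$.

Survival implies $B^i_{s_j}+b_is_j<z_i$ for all $i,j$. By Slepian's inequality, the probability of this event can only increase if we replace $B^i$ by $\sqrt\rho\,W+\sqrt{1-\rho}\,W^i$, with independent standard Brownian motions $W,W^1,\dots,W^d$. Call the resulting event $A^x$.

**Step 2: some asset is always far ahead.** Say that $i$ *leads* at step $j$ if
$$z_i\le\sqrt{s_j}\qquad\text{and}\qquad W^i_{s_j}\ge\sqrt{2(1-\eta)s_j\ell_j}.$$
For random $x$ and fixed $j$, these events are independent over $i$. Each has probability at least $c\sqrt{s_j}\,e^{-(1-\eta)\ell_j}/\sqrt{\ell_j}$. The sum of these probabilities is at least $ce^{\eta\ell_j}/\sqrt\ell$, which exceeds $k^{\eta^2/2}$ for large $k$.

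Let $q(x)$ be the probability, given $x$, that some step has no leader. Then
$$\|q\|_{L^2(D)}^2\le\int_Dq\le(n+1)\exp(-k^{\eta^2/2}).\tag{A.3}$$

**Step 3: the cost for the common factor.** Put $U_j=-W_{s_j}/\sqrt{s_j}$. On $A^x$, a leader at step $j$ forces
$$\sqrt\rho\,U_j\ge\sqrt{2(1-\eta)(1-\rho)\ell_j}-1-2K^2\sqrt T.$$
For large $k$, this implies $U_j\ge\alpha_j:=\sqrt{2(1-2\eta)\kappa\ell_j}$. Hence, for every $x$,
$$\mathbb P(\tau^x>t)\le q(x)+\mathbb P(U_j\ge\alpha_j\ \forall j).$$

The covariance matrix of $U$ has entries $e^{-|j-j'|\eta/2}$. Its row sums, and therefore its norm, are at most $\coth(\eta/4)$. The Gaussian tail bound for $\sum_j\alpha_jU_j$ gives
$$\begin{aligned}\mathbb P(U_j\ge\alpha_j\ \forall j)&\le\exp\Big(-\tfrac12\tanh(\eta/4)\sum_j\alpha_j^2\Big)\\&=\exp\Big(-\kappa(1-2\eta)(1-\eta^2+o(1))\frac{\tanh(\eta/4)}\eta\,\ell^2\Big).\end{aligned}$$
The contribution of (A.3) is negligible in comparison. Letting $\eta\to0$ gives the coefficient $\kappa/4=\gamma$. $\square$

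**Lemma A.2.** If $\rho_{ij}\ge\rho\in(0,1)$, the event (4.1) satisfies
$$\int_D\mathbb P(\mathcal G^x)\,dx\ge\exp\big(-(\gamma+o(1))\log^2k\big)$$
as $k\to\infty$, uniformly in $d\ge k$.

*Proof.* **Step 1: a common factor.** Let $w$ minimize $\sum_{i,j}w_iw_j\rho_{ij}$ over probability vectors, and let $\rho_*\ge\rho$ be the minimum. Optimality gives $\sum_j\rho_{ij}w_j\ge\rho_*$ for every $i$. The process $W=\rho_*^{-1/2}\sum_iw_iB^i$ is a standard Brownian motion, and its correlation $\nu_i$ with $B^i$ lies in $[\sqrt\rho,1]$. Thus
$$B^i=\nu_iW+V^i,$$
where $V=(V^i)_i$ is independent of $W$, and each $V^i$ is a Brownian motion with variance rate at most $1-\rho$.

**Step 2: an escape route.** Fix $\eta>0$. For $0\le s\le2t_0$, put
$$\sigma=s+d^{-2},\qquad L=\log(d\sqrt\sigma)+\sqrt\ell,\qquad a(s)=\sqrt{2\sigma L},\qquad h(s)=(\sqrt\kappa+\eta)a(s).$$
Then $\sqrt\ell\le L\le\ell+\sqrt\ell+C$. The function $a$ is increasing, and $a(s)\ge\ell^{1/4}\sqrt\sigma$. Since $a'=(2L+1)/(2a)$ and $ds=2\sigma\,dL$,
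$$\int_0^{2t_0}(a')^2ds=\int\Big(L+1+\frac1{4L}\Big)dL=\Big(\frac12+o(1)\Big)\ell^2.\tag{A.4}$$

Let $x$ be random, and put $z_i'=z_i-h(0)$. Consider the following events, each required for all $i$ and all $s\le2t_0$:
$$\begin{aligned}E_1&:\quad z_i'\ge0,\\E_2&:\quad V^i_s\le z_i'+\sqrt{1-\rho}\,a(s),\qquad|V^i_s|\le2\sqrt{T\log d},\qquad\beta_iz_i'\le2\log d,\\E_3&:\quad|W_s+h(s)-h(0)|\le\ell^{1/8}\sqrt\sigma.\end{aligned}$$
The event $E_3$ is independent of $E_1\cap E_2$.

**Step 3: the probability of these events.** Since $h(0)\le C\ell^{1/4}/d$, we have $\mathbb P(E_1)\ge\exp(-C\ell^{1/4})$. Given $E_1$, the $z_i'$ are again exponential with rates $\beta_i$. The last two conditions of $E_2$ then fail with probability $O(1/d)$.

For the first condition, cover the range of $\sigma$ by $O(\ell^2)$ intervals $[\sigma_j,\sigma_{j+1}]$, where $\sigma_j=d^{-2}e^{j/\ell}$. Let $L_j$ be the value of $L$ at $\sigma_j$, so that $L_j\le2\ell$ for large $k$. By (A.1), the probability, given $E_1$, that a fixed index $i$ violates the condition on the $j$-th interval is at most
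$$\mathbb E\big[e^{-(z_i')^2/(2\sigma_{j+1})}\,\big|\,E_1\big]\exp\big(-L_je^{-1/\ell}\big)\le C\sqrt{\sigma_j}\,e^{-L_j}=\frac Cd\,e^{-\sqrt\ell}.$$
Summing over $i$ and $j$ shows that $\mathbb P(E_2\mid E_1)\to1$.

On the same grid, (A.1) gives
$$\mathbb P\big(|W_s|>\ell^{1/8}\sqrt\sigma\text{ for some }s\le2t_0\big)\le C\ell^2e^{-c\ell^{1/4}}\to0.$$
We apply (A.2) with $f=h-h(0)$ and use (A.4) to bound $\mathbb P(E_3)$ from below. Altogether,
$$\mathbb P(E_1\cap E_2\cap E_3)\ge\exp\Big(-\Big(\frac{(\sqrt\kappa+\eta)^2}4+o(1)\Big)\ell^2\Big).\tag{A.5}$$

**Step 4: these events imply $\mathcal G^x$.** By (2.2),
$$Z^i_s=z_i'+h(0)-\nu_iW_s-V^i_s-b_is.$$
We use $\sqrt\rho\le\nu_i\le1$ and $\sqrt{\rho\kappa}=\sqrt{1-\rho}$. On $E_1\cap E_2\cap E_3$ and for large $k$,
$$\begin{aligned}Z^i_s&\ge\sqrt\rho\,h(s)-\sqrt{1-\rho}\,a(s)-(\ell^{1/8}+C)\sqrt\sigma\\&=\eta\sqrt\rho\,a(s)-(\ell^{1/8}+C)\sqrt\sigma\ \ge\ \tfrac12\eta\sqrt\rho\,\ell^{1/4}\sqrt\sigma.\end{aligned}$$
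In particular, $\tau^x>2t_0$. For $s\ge t_0$ we have $\sqrt\sigma\ge\sqrt T\,r/2$, and so $\beta_iZ^i_s\ge2r$ for large $k$.

In the other direction, $h(s)\le C\sqrt\ell\le C\sqrt{\log d}$. Hence
$$\beta_iZ^i_s\le2\log d+C\sqrt{\log d}\le3\log d.$$
Since $(X^x_s)_i=e^{-\beta_iZ^i_s}$, the event $\mathcal G^x$ occurs. Letting $\eta\to0$ in (A.5) completes the proof. $\square$
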